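\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The Exact Renewal Load of Passively Secure Proactive Secret Sharing, with an Application to D2D Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proactive schemes protect distributed data by renewing the stored shares while an attacker moves from device to device. We determine exactly how much communication this renewal requires, for long files, bounded caches, private point-to-point links and a computationally unbounded passive attacker. The result covers every number $U$ of users, every reconstruction threshold $k$, and every attacker that stays in $w$ devices during a renewal and breaks into $z\ge1$ more before the next one, where $w+z<k$. An explicit one-round linear scheme attains the optimum with perfect privacy. The converse holds for nonlinear and interactive protocols. For $k=U$, $w=0$ and $z=1$, the optimum is $3/(U+1)$ transmitted bits per renewal for each protected bit. For device-to-device (D2D) coded caching with protected delivery keys, we obtain the exact minimum renewal load when the delivery load $R$ is unrestricted. For $N\ge U$ files and $20(w+z)\le R\le U$, we show that the minimum renewal load is $\Theta(NUz/R^2)$.
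\end{abstract}

\section{INTRODUCTION}
Coded caching lowers peak traffic by placing content at the users in advance, so that one transmission can later serve several requests \cite{MN}. In a D2D network the users also carry out the delivery \cite{JCM}. Secret sharing and one-time pads make it possible to hide unrequested files from a user \cite{RPKP,ZY} or from a fixed coalition \cite{MS}.

Zhang, Lin and Cheng \cite{ZLC} observed that a static placement cannot resist an attacker who reads different caches at different times. They added a renewal stage in which the users refresh their shares without the server, following proactive secret sharing \cite{OY,HJKY}. Their analysis concerns the delivery load. The renewal, however, is repeated for as long as the content is cached, and each of their renewals sends at least $U$ bits for every library bit that it refreshes. This raises the question studied here: how much renewal traffic is necessary?

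The same question applies to proactive secret sharing itself, where many efficient protocols are known. Packing several secrets into one sharing \cite{BM,FY} and generating random sharings in batches \cite{DN} are the standard tools. Baron, El Defrawy, Lampkins and Ostrovsky \cite{BELO14,BELO15} reach constant amortized communication per secret. Later work treats dishonest majorities \cite{ELL} and achieves constant communication per party \cite{FNR}. Several of these protocols also resist active attacks, which we do not consider. These works give upper bounds, with optimality understood at most up to constant factors. The closest converse results that we know concern the repair of failed nodes \cite{DGWWR,PRR,HB}. To our knowledge, the minimum communication of a renewal has not been determined before.

We determine it for passive attackers, private point-to-point links, long files and bounded caches. Suppose that any $k$ of the $U$ users must be able to recover the data. The attacker may stay in $w$ devices during a renewal and break into $z$ more before the next one, where $w+z<k$. We prove that the minimum traffic per renewal and per protected bit is
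\begin{align}\label{eq-intro}
\frac{U(U-1)}{\displaystyle\max_{1\le J<(k-w)/z}\Big\{(U-w)\,J\,(k-w-Jz)+\frac{z^2(J^3-J)}{3}\Big\}},
\end{align}
where $J$ is an integer. Without the cubic term, \eqref{eq-intro} is the cost of refreshing a packed sharing completely at every $J$-th renewal. That approach is therefore strictly suboptimal whenever $k-w\ge3z$. We then apply the result to proactive coded caching.

Our scheme refreshes the caches a little at every renewal and treats time as a third polynomial variable. The consistency argument for rows and columns of a bivariate polynomial is taken from verifiable secret sharing \cite{BGW}. Unequal degrees appear in \cite{AAPP}, and a similar structure underlies product-matrix codes \cite{RSK}. The converse compares caches read at different times with caches read at one time, moving some of them forward in time and others backward. It builds on the cut-set reasoning of \cite{DGWWR,PRR} and on a correlation measure of the kind used for multiterminal key agreement \cite{CN}.

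Paper Organization: Section \ref{sec-model} defines the model. Section \ref{sec-main} states the theorems and constructs the schemes, and Section \ref{sec-example} works out a small case. Section \ref{sec-performance} contains comparisons and the converse proofs. Section \ref{sec-conclusion} lists what remains open.

\textbf{Notation}: We write $[n]=\{0,\ldots,n-1\}$ and $a^+=\max\{a,0\}$. For a set $S$ of users, $Z_S=(Z_u)_{u\in S}$. Entropies, cache sizes and loads are measured in files, that is, in units of $B$ bits.

\section{SYSTEM MODEL}\label{sec-model}
A server holds a library $W=(W_0,\ldots,W_{N-1})$ of independent uniform files of $B$ bits each. The set of users is $[U]$.

\subsection{Placement Phase}
\begin{itemize}
\item \textbf{Prefetching Stage:} The server computes caches $(Z_u^0)_{u\in[U]}$ from $W$ and its own randomness, hands them to the users, and leaves.
\item \textbf{Renewal Stage:} In renewal $t=1,\ldots,T$, each user draws fresh private randomness from a finite set. The users then exchange finitely many messages, in a fixed order, over private point-to-point links. A message is any function of its sender's cache, randomness and previously received messages. Let $Y_u^t$ consist of the randomness drawn and the messages received by user $u$. The user computes a new cache $Z_u^t$ from $(Z_u^{t-1},Y_u^t)$ and erases everything else. The protocol may depend on $t$.
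\end{itemize}
Every cache $Z_u^t$ has size at most $M$. The \emph{renewal load} $\Gamma$ is the total length of all messages divided by $T$. Prefix-free messages of variable length are allowed, in which case expected lengths are counted.

Fix integers $w\ge0$ and $z\ge1$. An \emph{attack} is a sequence of sets of users $(A_t,O_t)_{0\le t\le T}$ with
\begin{align}\label{eq-attack}
|A_t|\le w,\qquad A_t\cup A_{t+1}\subseteq O_t,\qquad |O_t\setminus A_t|\le z,
\end{align}
where $A_{T+1}=\emptyset$. Its \emph{view} consists of $Z_{O_t}^t$ for $0\le t\le T$ and $Y_{A_t}^t$ for $1\le t\le T$. Thus the attacker sees everything in the devices $A_t$ during renewal $t$. It then reads at most $z$ further caches and chooses, among the devices it holds, where to stay. The case $w=0$ describes an attacker that only reads cached content, like the curious attacker of \cite{ZLC}.

\subsection{Delivery Phase}
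This phase is present only in the caching problem. As in \cite{ZLC}, user $u$ has a separate key cache $K_u$ that the attacker cannot read. The keys are jointly independent of the library and the placement phase, and they are used only for delivery. One delivery takes place, after an arbitrary number $t\le T$ of renewals that is not known in advance. Given the demands $\mathbf d\in[N]^U$, each user $u$ broadcasts a function of $(\mathbf d,Z_u^t,K_u)$. We denote all these signals by $\mathbf X$. The \emph{delivery load} $R$ bounds their total length for all $t$ and $\mathbf d$.

\subsection{System Constraints}
For a tolerance $\varepsilon\ge0$, we consider the following constraints.
\begin{itemize}
\item \textbf{File Privacy:} For every attack,
\begin{align}\label{eq-privacy}
I(W;\text{view})\le\varepsilon.
\end{align}
\item \textbf{Reconstruction:} For every $t$ and every set $S$ of $k$ users,
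\begin{align}\label{eq-reconstruct}
H(W\mid Z_S^t)\le\varepsilon.
\end{align}
\item \textbf{Correct and Secure Delivery:} For every $t$, $\mathbf d$, user $u$, attack and set $O\subseteq O_t$,
\begin{align}\label{eq-delivery}
H(W_{d_u}\mid\mathbf X,Z_u^t,K_u)\le\varepsilon,\qquad
I\big((W_n)_{n\notin\{d_v:v\in O\}};\,\mathbf X,K_O,\text{view up to time }t\big)\le\varepsilon.
\end{align}
\end{itemize}
The choice $O=\emptyset$ in \eqref{eq-delivery} gives security against an eavesdropper, and $O=\{u\}$ hides the unrequested files from user $u$.

\begin{definition}\rm
A renewal load $\Gamma$ is \emph{achievable} for a list of constraints if there is a finite $M$ with the following property. For every $T$ and every $\varepsilon>0$, there are a file size $B$ and a scheme with cache size $M$ and renewal load at most $\Gamma+\varepsilon$ that meets the constraints. The infimum of the achievable loads is denoted by
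\begin{itemize}
\item $\Gamma_k^*$ for \emph{proactive secret sharing}, with constraints \eqref{eq-privacy} and \eqref{eq-reconstruct};
\item $\Gamma^*(R)$ for \emph{proactive coded caching} at delivery load $R$, with constraints \eqref{eq-privacy} and \eqref{eq-delivery}.
\end{itemize}
\end{definition}

If $k\le w+z$, the attacker can read $k$ caches at once and no secret sharing scheme exists. We therefore assume $w+z<k\le U$.

We use two standard facts, both valid under any fixed conditioning \cite{Han}. First, the average entropy of a $j$-subset of a family of random variables is concave in $j$. Second, if $\cR$ is a uniformly random $r$-subset of a set $G$ of size $z$, then Han's inequality gives
\begin{align}\label{eq-han}
\mathbb E\,H(X_{\cR}\mid X_{G\setminus\cR})\le\frac rz\,H(X_G).
\end{align}

\section{MAIN RESULTS}\label{sec-main}
Put $h=U-w$ and $\kappa=k-w$. For integers $J$, define
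\begin{align}\label{eq-D}
D(J)=hJ(\kappa-Jz)+\frac{z^2(J^3-J)}3,\qquad D_k=\max_{1\le J<\kappa/z}D(J).
\end{align}

\begin{theorem}\rm\label{thm-1}
In the model of Section \ref{sec-model}, for all $N\ge1$, $w\ge0$, $z\ge1$ and $w+z<k\le U$,
\begin{align*}
\Gamma_k^*=\frac{N\,U(U-1)}{D_k}.
\end{align*}
For each $1\le J<\kappa/z$, a linear scheme with one-round renewals attains the load $NU(U-1)/D(J)$ with cache size $NhJ/D(J)$ and $\varepsilon=0$. Its file size does not depend on $T$.
\end{theorem}

\begin{theorem}\rm\label{thm-2}
Consider proactive coded caching in the model of Section \ref{sec-model}, with $w+z<U$.
\begin{itemize}
\item[(i)] For every $R$ we have $\Gamma^*(R)\ge NU(U-1)/D_U$. Equality holds if $R\ge U(U-1)hJ/D_U$, where $J$ attains the maximum in \eqref{eq-D} for $k=U$.
\item[(ii)] If $N\ge U$ and $20(w+z)\le R\le U$, then
\begin{align*}
\frac1{11}\,\frac{NUz}{R^2}\le\Gamma^*(R)\le1100\,\frac{NUz}{R^2}.
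\end{align*}
The upper bound is attained with $M\le20N/R$, a key cache of at most $8$ files, and $\varepsilon=0$.
\end{itemize}
\end{theorem}

This section proves the upper bounds. The lower bounds are proved in Subsection \ref{sec-converse}.

\subsection{Placement Phase}\label{sec-scheme}
The files are treated separately, with independent randomness, so we describe the scheme for one file. Fix $1\le J<\kappa/z$, and set
\begin{align*}
b_c=h-cz\quad(0\le c\le J),\qquad e=U-k.
\end{align*}
Note that $b_J>e\ge0$. Let $\mathbb F$ be a binary extension field with at least $U$ elements, and choose distinct points $\alpha_0,\ldots,\alpha_{U-1}\in\mathbb F$. For $t\in\mathbb Z$, put $\tau_t=\alpha_{t\bmod(J+1)}$. This is well defined because $J<U$, and any $J+1$ consecutive values $\tau_t$ are distinct.

\subsubsection{Prefetching Stage}
For each layer $c\in[J]$, user $u$ stores the field elements
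\begin{align*}
P_u(c,b)\quad(0\le b<b_c)\qquad\text{and}\qquad Q_u(c,a)\quad(b_J\le a<b_{c+1}).
\end{align*}
We set $Q_u(c,a)=0$ for $a<b_J$. The number of stored symbols is
\begin{align}\label{eq-size}
\sum_{c\in[J]}(b_c+b_{c+1}-b_J)=hJ.
\end{align}
The caches define the \emph{moments}
\begin{align}\label{eq-moment}
\sigma(c,a,b)=\sum_{u\in[U]}\big(\alpha_u^aP_u(c,b)+\alpha_u^bQ_u(c,a)\big),\qquad c\in[J],\ a\in[b_{c+1}],\ b\in[b_c].
\end{align}
The map from caches to moments is onto, since the Vandermonde matrix $(\alpha_u^a)_{a\in[b_{c+1}],u\in[U]}$ has full row rank.

The server writes the file into the moments indexed by
\begin{align*}
\mathcal I=\{(c,a,b):\ a\ge e,\text{ and }(a<b_J\text{ or }b\ge e)\}
\end{align*}
and sets all other moments to zero. It then chooses the caches uniformly among those that have these moments. By \eqref{eq-size}, the file has
\begin{align*}
|\mathcal I|=\sum_{c\in[J]}\big(b_cb_{c+1}-eb_c-e(b_{c+1}-b_J)\big)=h^2J-hzJ^2+\frac{z^2(J^3-J)}3-ehJ=D(J)
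\end{align*}
symbols, where we used $h-e=\kappa$.

\subsubsection{Renewal Stage}
Let
\begin{align*}
\mathcal C=\Big\{\rho\in\mathbb F^U:\ \sum_u\rho_u\alpha_u^a=0\text{ for all }a\in[b_J]\Big\}.
\end{align*}
In renewal $t$, each user $v$ draws a uniform codeword $(\rho_{uv})_{u\in[U]}$ of $\mathcal C$ and sends the symbol $\rho_{uv}$ to each user $u\ne v$. The caches are updated by
\begin{align}\label{eq-update}
P_u(c,b)\leftarrow P_u(c,b)+\tau_t^c\sum_v\rho_{uv}\alpha_v^b,\qquad
Q_v(c,a)\leftarrow Q_v(c,a)-\tau_t^c\sum_u\rho_{uv}\alpha_u^a.
\end{align}
For $a<b_J$ the last sum is zero, in agreement with our convention. A renewal sends $U(U-1)$ symbols per file. The load and cache size are therefore those stated in Theorem \ref{thm-1}.

\subsection{Delivery Phase}\label{sec-deliveryscheme}
For coded caching, fix $1\le l<U$ and regard the $n=\binom Ul$ subsets $\cT$ of size $l$ as virtual users. We run the scheme of Subsection \ref{sec-scheme} on them, with reconstruction threshold $n$ and attack parameters
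\begin{align*}
w'=w\binom{U-1}{l-1}=\frac{wln}{U},\qquad z'=z\binom{U-1}{l-1}=\frac{zln}{U}.
\end{align*}
Our choices of $l$ will satisfy $w'+z'<n$. Every member of $\cT$ stores the virtual cache $S_{i,\cT}$ of each file $W_i$. Let $\delta$ be the size of one such share.

In a renewal, one member of $\cT$ draws the codeword of $\cT$. It sends the entry meant for $\cT'\ne\cT$ to the other members of $\cT\cup\cT'$. The members of $\cT$ can compute the remaining entry, because the entries sum to zero. Each virtual symbol thus costs at most $2l-1$ real symbols.

The delivery is that of \cite{JCM,ZY}. Split each share $S_{i,\cT}$ into $l$ equal pieces $S^u_{i,\cT}$, $u\in\cT$, taking $\log_2|\mathbb F|$ to be a multiple of $l$. For each set $\cL$ of $l+1$ users and each $u\in\cL$, the members of $\cL$ hold an independent uniform key $K_{\cL,u}$ of size $\delta/l$. User $u$ broadcasts
\begin{align}\label{eq-signal}
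K_{\cL,u}\oplus\bigoplus_{v\in\cL\setminus\{u\}}S^u_{d_v,\cL\setminus\{v\}}.
\end{align}
The delivery load is $n(U-l)\delta/l$. The file cache has size $Nln\delta/U$, and the key cache has size at most $2n\delta$.

\subsection{Achievability}
We identify linear functionals with polynomials. Let $\lambda(x,y,\tau)$ be a linear combination of the monomials $\tau^cx^ay^b$ with indices as in \eqref{eq-moment}. We write $\langle\lambda,\sigma\rangle$ for the same combination of the moments $\sigma(c,a,b)$. Likewise, $\tau^cy^b$ stands for $P_u(c,b)$ and $\tau^cx^a$ stands for $Q_u(c,a)$. Then \eqref{eq-moment} becomes
\begin{align}\label{eq-pairing}
\langle\lambda,\sigma\rangle=\sum_u\Big(\langle\lambda(\alpha_u,y,\tau),P_u\rangle+\langle\lambda(x,\alpha_u,\tau),Q_u\rangle\Big).
\end{align}
Write $g\equiv g'$ if $\deg_x(g-g')<b_J$. This holds exactly when $g$ and $g'$ define the same functional of $Q_u$.

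\begin{lemma}[Correctness]\rm\label{lem-correct}
At every time, any $k$ caches determine the file.
\end{lemma}
\begin{IEEEproof}
The two updates in \eqref{eq-update} change $\sigma(c,a,b)$ by $\tau_t^c\sum_{u,v}\rho_{uv}\alpha_u^a\alpha_v^b$ and by its negative. Hence the moments never change.

Let $\pi(x)=\prod(x-\alpha_u)$, where the product runs over the $e$ missing users. For $(c,a,b)\in\mathcal I$, take
\begin{align*}
\lambda=\begin{cases}\tau^c\,\pi(x)x^{a-e}\,y^b,&a<b_J,\\ \tau^c\,\pi(x)x^{a-e}\,\pi(y)y^{b-e},&a\ge b_J.\end{cases}
\end{align*}
Each missing user $u$ has $\lambda(\alpha_u,y,\tau)=0$ and $\lambda(x,\alpha_u,\tau)\equiv0$. By \eqref{eq-pairing}, the other $k$ users can compute $\langle\lambda,\sigma\rangle$. This value is $\sigma(c,a,b)$ plus a combination of moments $\sigma(c,a',b')$ with $a'+b'<a+b$. The moments outside $\mathcal I$ are zero, so induction on $a+b$ recovers the file.
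\end{IEEEproof}

\begin{lemma}[File privacy]\rm\label{lem-private}
The view of every attack is independent of the library.
\end{lemma}
\begin{IEEEproof}
It suffices to treat one file. Let the initial caches be uniform on the whole cache space. We show that the view is then independent of $\sigma$, and conditioning on the value of $\sigma$ gives the lemma.

Both $\sigma$ and the view are linear functions of one uniform vector, formed by the initial caches and all the codewords. So suppose that $\langle\lambda,\sigma\rangle$ is identically equal to a linear functional of the view. We must prove that $\lambda=0$. Extend the attack by $A_t=O_t=A_0$ for $t<0$ and $A_t=O_t=\emptyset$ for $t>T$, without adding any observation. Then \eqref{eq-attack} holds for all $t\in\mathbb Z$.

\emph{Step 1: one bivariate polynomial for each time.} The functional of the view applies some functional to each observed cache $Z_u^s$. Let $(f_{u,t}(y,\tau),g_{u,t}(x,\tau))$ be the sum of these over all $s\ge t$. This pair is zero for $t>T$, and it is the same at $t$ and $t+1$ unless $u\in O_t$. Comparing the coefficients of the initial caches with \eqref{eq-pairing} gives
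\begin{align}\label{eq-initial}
f_{u,t}=\lambda(\alpha_u,y,\tau),\qquad g_{u,t}\equiv\lambda(x,\alpha_u,\tau)\qquad(t\le0).
\end{align}
We claim that for each $t$ there is a polynomial $\mu_t(x,y)$ with $\deg_x\mu_t<b_1$ and $\deg_y\mu_t<b_0$ such that
\begin{align}\label{eq-mu}
\mu_t(\alpha_u,y)=f_{u,t}(y,\tau_t),\qquad\mu_t(x,\alpha_u)\equiv g_{u,t}(x,\tau_t)\qquad\text{for all }u\notin A_t.
\end{align}
For $t\le0$ take $\mu_t=\lambda(x,y,\tau_t)$, which works by \eqref{eq-initial}. For $t>T$ take $\mu_t=0$.

Now let $1\le t\le T$ and $v\notin A_t$. Evaluate the identity when the codeword of $v$ in renewal $t$ vanishes on $A_t$, and the initial caches and all other codewords are zero. Every message and random symbol that the attacker sees is then zero, so \eqref{eq-update} gives
\begin{align*}
\sum_{u\notin A_t}\rho_{uv}\big(f_{u,t}(\alpha_v,\tau_t)-g_{v,t}(\alpha_u,\tau_t)\big)=0.
\end{align*}
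This holds for every codeword of $\mathcal C$ that vanishes on $A_t$. Hence the bracket, as a function of $u\notin A_t$, is a polynomial in $\alpha_u$ of degree less than $b_J$. So there is $q_v(x)\equiv g_{v,t}(x,\tau_t)$ with $\deg q_v<b_1$ and $f_{u,t}(\alpha_v,\tau_t)=q_v(\alpha_u)$ for all $u,v\notin A_t$.

Define $\mu_t$ by interpolating the rows $f_{u,t}(y,\tau_t)$ of $b_1$ users outside $A_t$. For $v\notin A_t$, the polynomials $\mu_t(x,\alpha_v)$ and $q_v(x)$ agree at $b_1$ points and are therefore equal. For $u\notin A_t$, the polynomials $\mu_t(\alpha_u,y)$ and $f_{u,t}(y,\tau_t)$ now agree at $U-|A_t|\ge b_0$ points and are also equal. This proves \eqref{eq-mu}.

\emph{Step 2: divided differences in time lower both degrees.} Put
\begin{align*}
\mu_{t,0}=\mu_t,\qquad\mu_{t,j}=\frac{\mu_{t+1,j-1}-\mu_{t,j-1}}{\tau_{t+j}-\tau_t}\quad(1\le j\le J).
\end{align*}
We prove by induction on $j$ that, for all $t$,
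\begin{align}\label{eq-degrees}
\deg_x\mu_{t,j}<b_{j+1}\ \text{ and }\ \deg_y\mu_{t,j}<b_j\quad(j<J),\qquad\mu_{t,J}=0.
\end{align}
Step 1 gives the case $j=0$. Let $1\le j\le J$, and call a user \emph{untouched} if it lies outside $O_t\cup\cdots\cup O_{t+j-1}$. By \eqref{eq-attack}, this union has at most $w+jz$ elements and contains $A_t,\ldots,A_{t+j}$. So there are at least $b_j$ untouched users. For each of them, \eqref{eq-mu} holds at all the times $t,\ldots,t+j$ with one and the same pair $(f_{u,t},g_{u,t})$.

A divided difference of order $j$ annihilates $\tau^c$ for $c<j$, so only the layers $c\ge j$ of this pair contribute. For an untouched user $u$ we obtain
\begin{align*}
\deg\mu_{t,j}(\alpha_u,y)<b_j\ \text{ and }\ \deg\mu_{t,j}(x,\alpha_u)<b_{j+1}\quad\text{if }j<J,\qquad\mu_{t,j}(\alpha_u,y)=0\quad\text{if }j=J.
\end{align*}
The induction hypothesis gives $\deg_x\mu_{t,j}<b_j$. Thus $\mu_{t,j}$ is interpolated by its rows at $b_j$ untouched users. This yields $\mu_{t,j}=0$ if $j=J$, and $\deg_y\mu_{t,j}<b_j$ if $j<J$. In the latter case $\mu_{t,j}$ is also interpolated by its columns at these users, so $\deg_x\mu_{t,j}<b_{j+1}$. This proves \eqref{eq-degrees}.

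\emph{Step 3.} The equation $\mu_{t,J}=0$ is a linear relation among $\mu_t,\ldots,\mu_{t+J}$ in which $\mu_t$ has a nonzero coefficient. Since $\mu_t=0$ for $t>T$, downward induction gives $\mu_t=0$ for all $t$. In particular, $\lambda(x,y,\tau_t)=0$ for $-J<t\le0$. These $J$ points are distinct and $\deg_\tau\lambda<J$, so $\lambda=0$.
\end{IEEEproof}

\begin{remark}\rm
Lemma \ref{lem-private} also covers an attacker that chooses its sets adaptively. Once its own randomness is fixed, a possible view determines a sequence of sets. That view has the same probability, given $W$, as under the corresponding fixed attack.
\end{remark}

Lemmas \ref{lem-correct} and \ref{lem-private} prove the upper bound of Theorem \ref{thm-1}.

\begin{IEEEproof}[Proof of the upper bounds in Theorem \ref{thm-2}]
In the scheme of Subsection \ref{sec-deliveryscheme}, a real user sees only data of the virtual users that contain it. Replacing $A_t$ and $O_t$ by the families of $l$-sets that meet them gives an attack with parameters $(w',z')$. Thus Lemma \ref{lem-private} implies \eqref{eq-privacy}.

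A user $v\in\cL\setminus\{u\}$ knows every term of \eqref{eq-signal} except $S^u_{d_v,\cL\setminus\{v\}}$. It therefore obtains all shares of its file and decodes by Lemma \ref{lem-correct}.

Next let $O\subseteq O_t$. If $\cL\cap O=\emptyset$, then \eqref{eq-signal} is padded by a key outside $K_O$ that is used only once. If $v\in\cL\cap O$, then each term of \eqref{eq-signal} is held by $v$ or belongs to a share of $W_{d_v}$. The files are encoded independently, so these signals and the keys $K_O$ add no information about the files not requested by $O$. This proves \eqref{eq-delivery}.

For (i), take $l=1$. The renewal load is $NU(U-1)/D_U$, and the delivery load is $U(U-1)hJ/D_U$.

For (ii), take $l=\lceil4U/R\rceil\le5U/R$. Then $w'+z'\le n/4$. Put $h'=n-w'$ and $J=\lfloor n/(2z')\rfloor$, so that
\begin{align*}
h'\ge\frac{3n}4,\qquad h'-Jz'\ge\frac n4,\qquad J\ge\frac{n}{4z'}=\frac U{4zl}.
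\end{align*}
By \eqref{eq-D}, a file has at least $h'Jn/4$ symbols, and hence $\delta\le4/n$. The delivery load is at most $4U/l\le R$, the file cache is at most $4Nl/U\le20N/R$, and the key cache is at most $8$. The renewal load is at most
\begin{align*}
N\cdot2l\cdot\frac{n^2}{h'Jn/4}\le\frac{128}3\,\frac{Nzl^2}U\le1100\,\frac{NUz}{R^2}.
\end{align*}
\end{IEEEproof}

\section{Example}\label{sec-example}
\begin{example}\rm
Let $U=k=3$, $w=0$ and $z=1$, so that the attacker reads one cache after each renewal. Here $D(1)=6$ and $D(2)=8$. We take $J=2$ and $\mathbb F=\mathbb F_4$, and obtain $(b_0,b_1,b_2)=(3,2,1)$.

\emph{Prefetching Stage:} For each file, user $u$ stores the six symbols
\begin{align*}
P_u(0,0),\ P_u(0,1),\ P_u(0,2),\ P_u(1,0),\ P_u(1,1),\ Q_u(0,1).
\end{align*}
The file consists of the eight symbols
\begin{align*}
\sum_uP_u(0,b)\quad(b\in[3]),\qquad\sum_u\big(\alpha_uP_u(0,b)+\alpha_u^bQ_u(0,1)\big)\quad(b\in[3]),\qquad\sum_uP_u(1,b)\quad(b\in[2]).
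\end{align*}

\emph{Renewal Stage:} User $v$ draws three symbols with $\rho_{0v}+\rho_{1v}+\rho_{2v}=0$, keeps one and sends the other two. Each user then applies \eqref{eq-update}. The same symbols enter layer $0$ with weight $1$ and layer $1$ with weight $\tau_t$. A single renewal does not make a new cache independent of the old one, since only four random symbols are added to six stored ones. Privacy comes from the changing weight $\tau_t$.

Six symbols are sent for a file of eight, so the load is $3/4$ per file. Periodic refreshing of a packed sharing needs load $1$, and the renewal of \cite{ZLC} needs load at least $3$.

\emph{Delivery Phase:} Each user sends to each other user its six symbols of the requested file, under a one-time pad. This gives $R=36/8=9/2$.
\end{example}

\section{Performance Analysis}\label{sec-performance}
\subsection{Numerical Results}
The standard tools \cite{HJKY,BM,FY,DN} suggest the following baseline. Use a ramp sharing with privacy threshold $w+Jz$ and reconstruction threshold $k$, which carries $\kappa-Jz$ secret symbols. At every $J$-th renewal, let each user deal one sharing of zero, and extract $h$ fresh sharings of zero from these $U$. The load per file is
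\begin{align*}
\frac{U(U-1)}{hJ(\kappa-Jz)}.
\end{align*}
By Theorem \ref{thm-1}, this baseline is optimal exactly when $J=1$ attains $D_k$. If $\kappa\ge3z$, then $D(2)-D(1)=h(\kappa-3z)+2z^2>0$, so the baseline is not optimal. Table \ref{tab-loads} compares the two loads.

\begin{table}[h]
\centering
\caption{Renewal load per file for $U=20$, $w=0$ and $z=1$}\label{tab-loads}
\begin{tabular}{lcccc}
\toprule
Threshold $k$&$5$&$10$&$15$&$20$\\
\midrule
Baseline with its best $J$&$3.167$&$0.760$&$0.339$&$0.190$\\
Optimum&$2.969$&$0.691$&$0.286$&$0.143$\\
Optimal $J$&$3$&$6$&$10$&$19$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\rm
Let $\theta=\sqrt{(U-k)/h}$. As $z/\kappa\to0$, uniformly in the other parameters,
\begin{align*}
\frac{\Gamma_k^*}N=\big(1+O(z/\kappa)\big)\,\frac{3z\,U(U-1)}{h^3(1-\theta)^2(1+2\theta)}.
\end{align*}
For $w=0$, this is asymptotic to $3z/U$ if $k=U$, and to $4zU/k^2$ if $k=o(U)$. For $k=U$, $w=0$ and $z=1$, we have $\Gamma_k^*=3N/(U+1)$ exactly.
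\end{corollary}
\begin{IEEEproof}
We have $zD(J)=f(Jz)-Jz^3/3$ with $f(s)=hs(\kappa-s)+s^3/3$. On $[0,\kappa]$, the function $f$ is largest at $s=h(1-\theta)$, where it equals $h^3(1-\theta)^2(1+2\theta)/3$. This value is at least $f(\kappa/2)\ge h\kappa^2/4$. Moreover, $|f'|\le h\kappa$ on $[0,\kappa]$, every point of this interval is within $z$ of an admissible $Jz$, and $Jz^3\le h\kappa z$. The asymptotic formula follows.

In the last case, $D(J+1)-D(J)=(U-J)(U-J-1)\ge0$. Hence $D_U=D(U-1)=(U^3-U)/3$.
\end{IEEEproof}

\subsection{Optimality}\label{sec-converse}
All our lower bounds follow from one proposition.

\begin{proposition}\rm\label{prop-converse}
Consider any placement phase with $T$ renewals, cache size $M$ and renewal load at most $\Gamma$, where $\Gamma>0$. Suppose that \eqref{eq-privacy} holds and that $I(W;Z_S^t)\ge I_0$ for every $t$ and every set $S$ of $k$ users. Then
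\begin{align*}
I_0-\varepsilon\le\frac{\Gamma D_k}{U(U-1)}+O\Big(\frac{M+N}T\Big),
\end{align*}
where the implied constant depends only on $U$.
\end{proposition}

We first fix some conventions. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to an additive term $O((M+N)/T)$. Put $\beta=\Gamma/(U(U-1))$, and write
\begin{align*}
\kappa=mz+r,\qquad m\ge1,\quad1\le r\le z.
\end{align*}
The admissible values of $J$ in \eqref{eq-D} are then $1,\ldots,m$.

Extend the process to all $t\in\mathbb Z$ by empty renewals, so that $Z_u^t=Z_u^0$ for $t<0$ and $Z_u^t=Z_u^T$ for $t>T$. The \emph{history} of user $u$ is $X_u=(Z_u^0,Y_u^1,\ldots,Y_u^T)$. Its part up to time $t$ is $X_u^{\le t}$, which always includes $Z_u^0$.

We relabel the users by a uniformly random permutation. Entropies are computed for a fixed labeling, and $\mathbb E$ averages them over the labelings. For a quantity $a_t$, put $\Av a_t=\frac1T\sum_{t=-m}^T\mathbb E\,a_t$.

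Let $A$ be a set of $w$ users, in which the attacker will stay at all times. All other sets of users below are disjoint from $A$. \emph{Until the end of the proof of Proposition \ref{prop-converse}, every entropy and mutual information is conditioned on $X_A$ unless we say otherwise.} For a set $S$ of $j\le h$ users, define
\begin{align*}
E(j)=\frac1T\,\mathbb E\,H(X_S),\qquad\xi(j)=E(j)-\frac jhE(h),\qquad\gamma(j)=j(h-j),\qquad\bar E(j)=\frac jhE(h)+\beta\gamma(j).
\end{align*}
The function $\xi$ is concave, with $\xi(0)=\xi(h)=0$. It measures the correlation that the renewals create, and it is not affected by randomness that a user keeps to itself.

\begin{lemma}\rm\label{lem-flow}
For $|S|=j$, each of the three quantities
\begin{align*}
E(j),\qquad\Av H(Y_S^t\mid Z_S^{t-1}),\qquad\Av H(Z_S^{t-1},Y_S^t\mid Z_S^t)
\end{align*}
is $\lesssim\bar E(j)$. In particular, $\xi(j)\lesssim\beta\gamma(j)$.
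\end{lemma}
\begin{IEEEproof}
By the chain rule, the first quantity is $\lesssim$ the second. The terms of the second and third differ by $H(Z_S^t)-H(Z_S^{t-1})$, which telescopes. So it suffices to bound the third.

In the rest of this proof we show the conditioning on $A$ explicitly. Replacing $X_A$ by $X_A^{\le t}$ can only increase the third quantity. After telescoping again, it remains to bound $\Av\Delta_t$, where
\begin{align*}
\Delta_t=H(Z_S^{t-1},Y_S^t\mid X_A^{\le t})-H(Z_S^{t-1}\mid X_A^{\le t-1}).
\end{align*}
Follow renewal $t$ one message at a time, and track the entropy of what $S$ holds, given the history of $A$ so far. It changes as follows.
\begin{itemize}
\item Randomness drawn by a user in $S$ adds its own entropy.
\item A message to $S$ from outside $S\cup A$ adds at most its expected length.
\item A message from $S$ to $A$ subtracts exactly its entropy given the history of $A$ so far.
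\item Any other message to $A$ does not increase the tracked entropy. The remaining steps leave it unchanged.
\end{itemize}
For $u\notin A$, let $\nu_u$ be the entropy of all randomness drawn by $u$, minus the sum of these conditional entropies over all messages from $u$ to $A$. This number does not depend on $S$. We conclude that $\sum_t\Delta_t$ is at most $\sum_{u\in S}\nu_u$ plus the total traffic to $S$ from outside $S\cup A$.

Apply the same accounting to the whole history of all $h$ users outside $A$. Every step is then an equality, so $\sum_{u\notin A}\nu_u\le H(X_{[U]\setminus A}\mid X_A)$. Consequently $\mathbb E\sum_{u\in S}\nu_u\le\frac jhTE(h)$. Finally, a given message goes to $S$ from outside $S\cup A$ with probability $j(h-j)/(U(U-1))$ over the labeling. The traffic term therefore has mean at most $T\beta\gamma(j)$.
\end{IEEEproof}

\begin{lemma}\rm\label{lem-sweep}
For every integer $1\le p\le m$,
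\begin{align}\label{eq-sweep}
I_0-\varepsilon\lesssim{}&\beta\sum_{j=1}^{p-1}\gamma(jz)+\beta\sum_{j=1}^{m-p}\gamma(jz)+\frac rz\,\xi(pz)\notag\\
&+\sum_{j=m-p+1}^m\big(\xi(jz)-\xi(\kappa)\big)+\sum_{j=p}^{m-1}\big(\xi(jz+r)-\xi(\kappa)\big).
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the attack.} Partition a set $S$ of $\kappa$ users into a set $\cR$ of size $r$ and groups $G_1,\ldots,G_m$ of size $z$. Choose $\cP\subseteq G_p$ of size $z-r$, and put
\begin{align*}
G_0=\cR\cup\cP,\qquad L_i=G_1\cup\cdots\cup G_{i-1},\qquad F_i=G_i\cup\cdots\cup G_m.
\end{align*}
Under the random labeling, $(G_0,\ldots,G_{p-1})$ is a uniform tuple of disjoint $z$-sets. Given this tuple and $A$, the set $\cR$ is a uniform $r$-subset of $G_0$.

Fix a shift $t$. The attacker cycles through $G_0,\ldots,G_{p-1}$ and then visits the remaining groups once. Precisely, at time $t+i$ it reads
\begin{align*}
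G_{i\bmod p}\quad\text{for }\min\{0,-t\}\le i<p,\qquad G_i\quad\text{for }p\le i\le m.
\end{align*}
Let $V$ denote all these readings and $V^-$ those with $i<p$. For $0\le t\le T-m$, the pair $(V,X_A)$ is the view of an attack. Since $|S\cup A|=k$, the hypotheses give $I(W;Z_S^{t+p}\mid V)\ge I_0-\varepsilon$ for these shifts. Hence
\begin{align}\label{eq-start}
I_0-\varepsilon\lesssim\Av I(W;Z_S^{t+p}\mid V).
\end{align}
We bound this information for every shift $t$. Define
\begin{align*}
\Xi=\big(Y_{L_i}^{t+i}\big)_{1\le i\le p},\qquad\Phi_i=\big(Z_{F_i}^{t+i-1},Y_{F_i}^{t+i}\big)\quad(p<i\le m).
\end{align*}
The pair $(V,\Xi)$ determines the caches of $G_1,\ldots,G_p$ at time $t+p$. If $p<m$, then $\Phi_{p+1}$ contains those of $F_{p+1}$. We may therefore apply the chain rule, revealing first $(\Xi,Z_{\cR}^{t+p})$ and then $\Phi_m,\Phi_{m-1},\ldots,\Phi_{p+1}$.

\emph{Step 2: moving the later groups backward.} When $\Phi_i$ is revealed, what is already known contains $Z_{F_i}^{t+i}$. It is also a function of $Z_{F_i}^{t+i}$, the later data $Y_{F_i}^{>t+i}$, and $X_{S\setminus F_i}$. So $\Phi_i$ contributes at most
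\begin{align*}
H(\Phi_i\mid Z_{F_i}^{t+i})-H(\Phi_i\mid Z_{F_i}^{t+i},Y_{F_i}^{>t+i},X_{S\setminus F_i},W).
\end{align*}
By the chain rule in reverse time, the sum over $t$ of the last entropy is $H(X_{F_i}\mid Z_{F_i}^T,X_{S\setminus F_i},W)$. Dropping $Z_{F_i}^T$ and $W$ changes it by $O(M+N)$. By Lemma \ref{lem-flow}, the average contribution of $\Phi_i$ is thus
\begin{align}\label{eq-backward}
\lesssim\bar E\big((m+1-i)z\big)+E\big((i-1)z+r\big)-E(\kappa).
\end{align}

\emph{Step 3: moving the earlier groups forward.} Since $V$ contains $Z_{\cP}^{t+p}$,
\begin{align}\label{eq-forward}
I(W;\Xi,Z_{\cR}^{t+p}\mid V)\le H(\Xi\mid V^-)+H(Z_{\cR}^{t+p}\mid Z_{\cP}^{t+p},V^-)-H(\Xi,Z_{\cR}^{t+p}\mid V,W).
\end{align}
The readings $V^-$ and the first $i-1$ entries of $\Xi$ determine $Z_{L_i}^{t+i-1}$. Lemma \ref{lem-flow} therefore gives
\begin{align}\label{eq-first}
\Av H(\Xi\mid V^-)\lesssim\sum_{i=1}^p\bar E\big((i-1)z\big).
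\end{align}

For the second term of \eqref{eq-forward}, consider the purely cyclic readings
\begin{align*}
\Omega_a=\big(Z^s_{G_{(s-a)\bmod p}}\big)_{0\le s\le T},\qquad\eta=\frac1T\,\mathbb E\,H(\Omega_0).
\end{align*}
Changing $a$ only rotates the names of $G_0,\ldots,G_{p-1}$. By \eqref{eq-han}, the second term has mean at most $\frac rz\,\mathbb E\,H(Z_{G_0}^{t+p}\mid V^-)$. For $0\le t\le T-p$, this last entropy is that of entry $t+p$ of $\Omega_t$ given its earlier entries. Its mean is the same for $\Omega_0$, and the other shifts contribute $O(M)$ in total. The chain rule yields
\begin{align}\label{eq-second}
\Av H(Z_{\cR}^{t+p}\mid Z_{\cP}^{t+p},V^-)\lesssim\frac rz\,\eta.
\end{align}

For the third term, put
\begin{align*}
\Pi_t=\Big(\big(Z_{\cR}^{t-jp}\big)_{j\ge0},\,X_{L_p}^{\le t},\,X_{F_p},\,W\Big),\qquad\Xi'=\big(Y_{F_i\setminus F_p}^{t+i}\big)_{1\le i\le p}.
\end{align*}
The pair $(V,W)$ is a function of $(\Pi_t,\Xi')$. Since $L_p$ is the disjoint union of $L_i$ and $F_i\setminus F_p$, the tuple $(\Pi_t,\Xi',\Xi,Z_{\cR}^{t+p})$ carries the same information as $\Pi_{t+p}$. Hence
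\begin{align}\label{eq-third}
H(\Xi,Z_{\cR}^{t+p}\mid V,W)\ge H(\Pi_{t+p}\mid\Pi_t)-H(\Xi'\mid\Pi_t).
\end{align}
The sets $F_i$ decrease with $i$. Thus $\Pi_t$ and the first $i-1$ entries of $\Xi'$ determine $X_{F_i\setminus F_p}^{\le t+i-1}$, and
\begin{align}\label{eq-xiprime}
\Av H(\Xi'\mid\Pi_t)\le\sum_{i=1}^p\Av H\big(Y_{F_i\setminus F_p}^{t+i}\mid X_{F_i\setminus F_p}^{\le t+i-1},X_{F_p}\big)\le\sum_{i=1}^p\big(E(|F_i|)-E(|F_p|)\big).
\end{align}
The sum of $H(\Pi_{t+p}\mid\Pi_t)$ over the shifts $t\equiv a\pmod p$ telescopes. Its initial tuple is $(Z^0_{\cR\cup L_p},X_{F_p},W)$, and its final tuple determines $X_{S\setminus\cR}$ and $\Omega_a$. The sum is therefore at least
\begin{align*}
H(X_S)-H(X_{F_p})-H(X_{\cR}\mid X_{S\setminus\cR},\Omega_a)-O(M+N).
\end{align*}
Now use $\cP\cup L_p\subseteq S\setminus\cR$ and \eqref{eq-han}, then rotate the names of the groups, and then apply the chain rule:
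\begin{align*}
\sum_{a\in[p]}\mathbb E\,H(X_{\cR}\mid X_{S\setminus\cR},\Omega_a)&\le\frac rz\sum_{a\in[p]}\mathbb E\,H(X_{G_0}\mid X_{L_p},\Omega_a)\\
&=\frac rz\sum_{a\in[p]}\mathbb E\,H(X_{G_a}\mid X_{(G_0\cup L_p)\setminus G_a},\Omega_0)\\
&\le\frac rz\,\mathbb E\,H(X_{G_0\cup L_p}\mid\Omega_0)=\frac rz\,T\big(E(pz)-\eta\big).
\end{align*}
It follows that
\begin{align}\label{eq-pi}
\Av H(\Pi_{t+p}\mid\Pi_t)\gtrsim p\big(E(\kappa)-E(|F_p|)\big)-\frac rz\big(E(pz)-\eta\big).
\end{align}
Substitute \eqref{eq-first}--\eqref{eq-pi} into \eqref{eq-forward}. The unknown rate $\eta$ cancels, and we get
\begin{align}\label{eq-forwardtotal}
\Av I(W;\Xi,Z_{\cR}^{t+p}\mid V)\lesssim\frac rzE(pz)+\sum_{i=1}^p\Big(\bar E\big((i-1)z\big)+E\big((m+1-i)z\big)-E(\kappa)\Big).
\end{align}

\emph{Step 4.} Bound the right side of \eqref{eq-start} by \eqref{eq-forwardtotal} plus the sum of \eqref{eq-backward} over $p<i\le m$. Write $E$ and $\bar E$ in terms of $\xi$ and $\gamma$. All multiples of $E(h)$ cancel, because $(i-1)z+r+(m+1-i)z=\kappa$. What remains is \eqref{eq-sweep}.
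\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop-converse}]
We choose $p$ according to the scheme. If $\kappa<h$, put $s_0=\xi(\kappa)/(\beta(h-\kappa))$. Concavity and $\xi(h)=0$ then give
\begin{align}\label{eq-concave}
\xi(j)\le\beta(h-j)s_0\qquad(j\le\kappa).
\end{align}
If $\kappa=h$, put $s_0=mz$. In both cases $\xi(\kappa)=\beta(h-\kappa)s_0$. Let $s$ be the point of the interval $[\lfloor m/2\rfloor z,\,mz]$ nearest to $s_0$, and define
\begin{align*}
p=\max\{\lceil m/2\rceil,\lceil s/z\rceil\},\qquad\psi(j)=(h-j)\min\{j,s\}.
\end{align*}
Then $(p-1)z\le s\le pz$ and $(m-p)z\le s$. In particular, $\gamma$ and $\psi$ agree on the arguments of the first two sums in \eqref{eq-sweep}.

We claim that every argument $j\ne\kappa$ of $\xi$ in \eqref{eq-sweep} satisfies
\begin{align}\label{eq-psi}
\xi(j)\lesssim\beta\psi(j),\qquad\xi(j)-\xi(\kappa)\lesssim\beta\big(\psi(j)-(h-\kappa)s\big).
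\end{align}
All these arguments are at most $mz$. If $s=mz$, the first inequality is Lemma \ref{lem-flow}. Otherwise $\kappa<h$ and $s\ge s_0$, and it follows from Lemma \ref{lem-flow} and \eqref{eq-concave}.

If $s\le s_0$, the second inequality follows from the first. If $s>s_0$, then $s=\lfloor m/2\rfloor z$ and $p=\lceil m/2\rceil$, so all the arguments satisfy $j\ge s$. In this case \eqref{eq-concave} gives
\begin{align*}
\xi(j)-\xi(\kappa)\le\beta(\kappa-j)s_0\le\beta(\kappa-j)s=\beta\big(\psi(j)-(h-\kappa)s\big).
\end{align*}
This proves \eqref{eq-psi}.

The function $\psi$ is affine on $[pz,h]$, so $\psi(jz+r)=(1-\frac rz)\psi(jz)+\frac rz\psi((j+1)z)$ for $p\le j<m$. Substituting into \eqref{eq-sweep} gives $I_0-\varepsilon\lesssim\beta\phi(s)$, where
\begin{align*}
\phi(s)&=2\sum_{j=1}^{m-1}\psi(jz)+\Big(1+\frac rz\Big)\psi(mz)-m(h-\kappa)s\\
&=\frac{h(\kappa-z)}z\,s-2\sum_{j=1}^{m-1}(h-jz)(s-jz)^+.
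\end{align*}
The second line uses $\min\{j,s\}=s-(s-j)^+$ and $s\le mz$. The function $\phi$ is affine between consecutive multiples of $z$. We have $\phi(0)=0$ and, for $1\le J\le m$,
\begin{align*}
\phi(Jz)=hJ(\kappa-z)-hzJ(J-1)+\frac{z^2(J^3-J)}3=D(J).
\end{align*}
Hence $\phi(s)\le D_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorems \ref{thm-1} and \ref{thm-2}]
For Theorem \ref{thm-1}, apply Proposition \ref{prop-converse} with $I_0=N-\varepsilon$, and let $T\to\infty$ and $\varepsilon\to0$.

In the caching problem, all the caches and keys together determine the signals for every demand. The keys are independent of the library and the caches. So \eqref{eq-delivery} gives $I(W;Z_{[U]}^t)\ge N-N\varepsilon$, and Proposition \ref{prop-converse} with $k=U$ proves Theorem \ref{thm-2}(i).

For (ii), let $k=\min\{U,\lceil2R\rceil\}$. Since $R\ge20(w+z)$, we have $w+z<k\le2.05R$. If $k=U$, we use the information bound just proved. Otherwise we use the cut-set argument of \cite{MN}. A set $S$ of $k$ users decodes $k\lfloor N/k\rfloor$ distinct files from its caches, its keys and the signals for $\lfloor N/k\rfloor$ demand vectors. As $N\ge k\ge2R$, this gives
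\begin{align*}
I(W;Z_S^t)\ge\lfloor N/k\rfloor(k-R)-N\varepsilon\ge\frac N4-N\varepsilon.
\end{align*}
By \eqref{eq-D},
\begin{align*}
D_k\le\frac1z\Big(\frac{h\kappa^2}4+\frac{\kappa^3}3\Big)\le\frac{7Uk^2}{12z}\le\frac{5UR^2}{2z}.
\end{align*}
Proposition \ref{prop-converse} now yields $\Gamma^*(R)\ge N(U-1)z/(10R^2)$. This is at least $NUz/(11R^2)$ because $U\ge20$.
\end{IEEEproof}

\section{Conclusion}\label{sec-conclusion}
We found the exact renewal load of proactive secret sharing for all feasible thresholds and attack parameters, with long files, bounded caches, private point-to-point links and a passive attacker. For D2D coded caching with protected delivery keys, this gives the exact minimum renewal load when the delivery load is unrestricted. In the range of Theorem \ref{thm-2}(ii), it also shows that the renewal load is inversely proportional to the square of the delivery load, up to a constant factor.

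The exact constant in that tradeoff remains open, as does the exact load under a cache limit smaller than the one our optimal scheme uses. Our converse charges a message once for each receiver, so it does not apply when a private multicast is counted as a single transmission. Our schemes do not address attackers that deviate from the protocol.

\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.
\bibitem{JCM} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 2, pp. 849--869, 2016.
\bibitem{RPKP} V. Ravindrakumar, P. Panda, N. Karamchandani, and V. M. Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 3, pp. 685--694, 2018.
\bibitem{ZY} A. A. Zewail and A. Yener, ``Device-to-device secure coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 15, pp. 1513--1524, 2020.
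\bibitem{MS} K. Ma and S. Shao, ``Secure coded caching with colluding users,'' arXiv:1910.08268, 2019.
\bibitem{ZLC} Q. Zhang, C. Lin, and M. Cheng, ``Proactive coded caching scheme for D2D networks,'' arXiv:2601.13929, 2026.
\bibitem{OY} R. Ostrovsky and M. Yung, ``How to withstand mobile virus attacks,'' in \emph{Proc. ACM PODC}, 1991.
\bibitem{HJKY} A. Herzberg, S. Jarecki, H. Krawczyk, and M. Yung, ``Proactive secret sharing or: How to cope with perpetual leakage,'' in \emph{Proc. CRYPTO}, 1995.
\bibitem{BM} G. R. Blakley and C. Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984.
\bibitem{FY} M. Franklin and M. Yung, ``Communication complexity of secure computation,'' in \emph{Proc. ACM STOC}, 1992.
\bibitem{DN} I. Damg{\aa}rd and J. B. Nielsen, ``Scalable and unconditionally secure multiparty computation,'' in \emph{Proc. CRYPTO}, 2007.
\bibitem{BELO14} J. Baron, K. El Defrawy, J. Lampkins, and R. Ostrovsky, ``How to withstand mobile virus attacks, revisited,'' Cryptology ePrint Archive, Paper 2013/529.
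\bibitem{BELO15} J. Baron, K. El Defrawy, J. Lampkins, and R. Ostrovsky, ``Communication-optimal proactive secret sharing for dynamic groups,'' Cryptology ePrint Archive, Paper 2015/304.
\bibitem{ELL} K. Eldefrawy, T. Lepoint, and A. Leroux, ``Communication-efficient proactive secret sharing for dynamic groups with dishonest majorities,'' Cryptology ePrint Archive, Paper 2019/1383.
\bibitem{FNR} B. Hemenway Falk, D. Noble, and T. Rabin, ``Proactive secret sharing with constant communication,'' Cryptology ePrint Archive, Paper 2023/942.
\bibitem{DGWWR} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, pp. 4539--4551, 2010.
\bibitem{PRR} S. Pawar, S. El Rouayheb, and K. Ramchandran, ``Securing dynamic distributed storage systems against eavesdropping and adversarial attacks,'' arXiv:1009.2556, 2010.
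\bibitem{HB} W. Huang and J. Bruck, ``Generic secure repair for distributed storage,'' arXiv:1706.00500, 2017.
\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988.
\bibitem{AAPP} I. Abraham, G. Asharov, S. Patil, and A. Patra, ``Detect, pack and batch: Perfectly-secure MPC with linear communication and constant expected time,'' in \emph{Proc. EUROCRYPT}, 2023.
\bibitem{RSK} K. V. Rashmi, N. B. Shah, and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, pp. 5227--5239, 2011.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 12, pp. 3047--3061, 2004.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol. 36, no. 2, pp. 133--156, 1978.
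\end{thebibliography}
\end{document}
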